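# On the Universality of Two-Way Finite-State Laws

Claude

*Autonomous unpublished manuscript*

Lindner [Li] proposed that the hypotheses of inductive inference should be laws, that is, constructively described null sets. He worked this out for the regular $G_\delta$ null sets, because for these one can decide whether a given word has a continuation in the set. Being null is then decidable, a single totally recursive test covers all these sets, and a single operator recognizes them in the limit. The price is that some recursive sequences obey no such law. He left the study of other classes of null sets for later.

Subsequent work has confirmed that finite automata see little of randomness. The regular null sets cover exactly the sequences that omit some word [St2], and so do the tests given by automatic families [Mo]. Finite-state betting leads to the normal sequences [SS], and so does finite-state compression, even if the sequence is read in both directions [CH]. A pushdown store detects more than non-normality [CP]. Pushdown automata also accept complete analytic sets [Fi], but the simulations behind this fact take place on a null set of code sequences.

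We ask whether a class of automata that retains Lindner's decidability property can state *every* constructive law. We shall show that nondeterministic finite automata can, if they may move in both directions over an auxiliary read-only tape, and that pushdown automata cannot.

Let $X=\{0,1\}$, let $e$ be the empty word, and let $\mu$ be the uniform measure on $X^\omega$. For $W\subseteq X^*$ we put $[W]=W\cdot X^\omega$, and $\lim W$ denotes the set of sequences with infinitely many prefixes in $W$. We write $\mu(M\mid p)=2^{|p|}\mu(M\cap[p])$. The *weight* of $W$ is
$$\|W\|=\sum_{p\in W}2^{-|p|}.$$
One has $\mu([W])\le\|W\|$ and $\|VW\|\le\|V\|\,\|W\|$. Hence $\lim W$ is null if $\|W\|<\infty$, and $W^\omega$ is null if $\|W\|<1$.

A *recursive sequential test* is an enumerable set $Y\subseteq N\times X^*$ whose levels $Y_i=\{p:[i,p]\in Y\}$ satisfy $\mu([Y_i])\le2^{-i}$. It describes the null set $\mathfrak N_Y=\bigcap_i[Y_i]$. It is *totally recursive* if $\mu([Y_i])$ is computable from $i$. A sequence is called

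- *Martin-Löf random* if it lies in no $\mathfrak N_Y$ [Ma1];
- *Schnorr random* if it lies in no $\mathfrak N_Y$ with totally recursive $Y$ [Sch];
- *weakly 2-random* if it lies in no null set $\lim A$ with recursive $A$, that is, in no null $\Pi^0_2$ set [Ni];
- *hyperarithmetically random* if it lies in no null $\Delta^1_1$ set [Ma2].

From higher recursion theory we need the following facts ([Sa], Chapter IV; [Ni], Chapter 9).

(∗) Every null $\Sigma^1_1$ set is contained in a null $\Delta^1_1$ set. For every $\varepsilon>0$ it is also contained in $[U]$ for some hyperarithmetical $U\subseteq X^*$ with $\|U\|<\varepsilon$. The property of being null is $\Pi^1_1$ in an index of the $\Sigma^1_1$ set.

A *source* $\mathfrak A=[Z,\Gamma,\delta,z_0,Z']$ consists of a finite state set $Z$, a finite tape alphabet $\Gamma$, an initial state $z_0$, a set $Z'\subseteq Z$ of final states, and a set of transitions
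$$\delta\subseteq Z\times\Gamma\times(X\cup\{e\})\times\{-1,0,1\}\times Z.$$
It starts on the first cell of a read-only tape $\eta\in\Gamma^\omega$. The transition $(z,a,x,d,z')$ allows it, in state $z$ and on a cell containing $a$, to emit $x$, move by $d$ cells and enter $z'$.

Let $W(\mathfrak A)$ be the set of words emitted, on some tape, by finite runs that end in $Z'$. Let $M(\mathfrak A)$ be the set of infinite sequences emitted, on some tape, by runs that visit $Z'$ infinitely often. We call these sets *two-way regular*. If the move $-1$ is forbidden, one obtains exactly the regular sets. The languages $W(\mathfrak A)$ are the ranges of two-way finite transducers, or checking automaton languages [Gr], [Ra]; in particular they are indexed languages.

Lindner's decidability property survives. On a given tape, reachability between pairs (state, cell) is definable in monadic second-order logic. So is the existence of a run that emits infinitely often and visits $Z'$ infinitely often. A prescribed prefix $p$ can be checked in the finite control. Hence $[p]\cap M(\mathfrak A)\ne\emptyset$ and $p\in W(\mathfrak A)$ are decidable by Büchi's theorem [Bü].

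We call a test $Y$ two-way regular, or context-free, if the language $\{0^i1p:[i,p]\in Y\}$ is so. A set of sequences is *context-free* if it is a finite union of sets $UV^\omega$ with context-free $U,V$. These are the sets accepted by nondeterministic Büchi pushdown automata [CG]. Our results are the following.

(I) Two-way regular tests and null sets characterize exactly the four notions of randomness above. In particular there is a universal Martin-Löf test given by a source.

(II) A single two-way regular law covers all recursive sequences. On the other hand, no inference operator recognizes all sequences that obey some two-way regular law.

(III) A pushdown store does not suffice. Some sequence of constructive dimension $0$ passes all context-free tests and avoids all context-free null sets.

(IV) Nevertheless, the measures of closed context-free sets are exactly the upper semicomputable numbers in $[0,1]$.

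We begin with (I).

**Theorem 1.** (a) *For every recursive sequential test $Y$ there is a two-way regular test $Y'$ with $\mathfrak N_Y\subseteq\mathfrak N_{Y'}$. If $Y$ is totally recursive, so is $Y'$.*

(b) *For every recursive $A\subseteq X^*$ there is a two-way regular language $W$ with $\lim A\subseteq\lim W$ and $\mu(\lim W\setminus\lim A)=0$.*

(c) *Every null $\Sigma^1_1$ set is contained in a null set $M(\mathfrak A)$.*

Each $W(\mathfrak A)$ is recursive and each $M(\mathfrak A)$ is $\Sigma^1_1$. With (∗) and the universal test of [Ma1] we therefore obtain

**Corollary 2.** *There is a two-way regular test $Y$ such that $\mathfrak N_Y$ is exactly the set of sequences that are not Martin-Löf random. Moreover, a sequence is*

(a) *Schnorr random if and only if it passes all totally recursive two-way regular tests;*

(b) *weakly 2-random if and only if it lies in no null set $\lim W(\mathfrak A)$;*

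(c) *hyperarithmetically random if and only if it lies in no null set $M(\mathfrak A)$.*

In the proof, the tape carries a computation which the source cannot check by itself. The sequence under test supplies the questions that expose a forgery. That chance can help a finite automaton to check a written computation is known from [CL]. Here, however, the nondeterministic choices may depend on all the "coins" in advance, and a correct computation must be accepted along every sequence, random or not.

We first recall a standard representation of enumerable sets (cf. [ER]).

**Lemma 3.** *Let $R\subseteq\Delta^*\times\Delta^*$ be enumerable, where $\Delta$ is a finite alphabet. There are a regular language $H$ and homomorphisms $\pi,g,g'$ such that $(c,c')\in R$ if and only if some $h\in H$ satisfies*
$$\pi(h)=c\diamond c',\qquad g(h)=g'(h).\tag{1}$$
*This $h$ is unique.*

*Proof.* Take a deterministic one-tape Turing machine that accepts the words $c\diamond c'$ with $(c,c')\in R$. Write its configurations as words terminated by $\#$. A word of $H$ has two tracks and is composed of pieces:

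- The first piece has an initial configuration on the lower track and nothing above it.
- Each middle piece has a configuration on the upper track and its successor below it, aligned on the left and padded.
- The last piece has an accepting halting configuration on the upper track and nothing below it.

We use a separate padding symbol in the first piece. The language $H$ is regular. Let $g$ and $g'$ read the two tracks without the padding, and let $\pi$ read the input from the first piece. Then $g(h)=g'(h)$ says that each piece continues the preceding one. So $h$ is the accepting computation on $\pi(h)$. ∎

A *window* is a stretch of tape of the form
$$\S\;c\;\S\;h\;\S\;c'\;\S\qquad(c,c'\in\Delta^*,\ h\in H).$$
A source can check this form without emitting anything. The window is *true* if (1) holds, and *false* otherwise. Every pair in $R$ has exactly one true window, and other pairs have none. In addition, each cell will carry a fixed number of *free bits*, which play no part in truth or falsity.

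**Lemma 4.** *For every enumerable $R$ there is a routine for a source that works inside a window, emits a nonempty word whenever it stops, and has the following properties.*

(i) *If the window is true and $\xi\in X^\omega$ is arbitrary, then for a suitable choice of the free bits the routine can emit a prefix of $\xi$ and stop.*

(ii) *The words that it can emit in stopping runs, on all windows of length $n$ together, have weight at most $2$.*

(iii) *The words that it can emit in stopping runs, on all false windows of length $n$ together, have weight at most $2^{-8n}$.*

*Proof.* Let $u$ and $v$ be the words $c\diamond c'\#g(h)$ and $\pi(h)\#g'(h)$, written in a binary code of fixed length and preceded by the letter $0$. The window is true exactly when $u=v$.

For $x=x_1\cdots x_m\in X^*$ define the *query*
$$\langle x\rangle=110\,x_10\,x_20\cdots x_m0\,11 .$$
There is a constant $a$ with $|\langle u\rangle|\le an$ for all windows of length $n$. Fix an integer $b$ with $2b\ge5a+9$ and put $w=1^{bn}$. Give every cell $28b$ free bits, which together spell a word $r$ of length $28bn$. Each of $u,v,w,r$ can be spelled out letter by letter by a finite automaton walking in the window.

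Call a word *admissible* if it does not contain $\langle w\rangle$ and, in case $u\neq v$, does not contain $\langle u\rangle$. We claim that a source can emit exactly the admissible words.

It emits arbitrary letters and watches for queries. A query contains no two consecutive ones between its opening and its closing $11$, so at most one query is open at any time. Let $\langle x\rangle$ be the query being emitted.

- If $x$ begins with $1$, the source compares $x$ with $w$ and requires $x\ne w$.
- If $x$ begins with $0$, it chooses one of two comparisons. Either it compares $x$ with $u$ and requires $x\neq u$, or it compares $x$ with $v$ and requires $x=v$.

Nothing is required of a query that turns out to be malformed or remains unfinished. Between comparisons the head returns silently to the left end of the window. A query beginning with $0$ can be passed unless $x=u\neq v$. This proves the claim.

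The routine may end in two ways.

(E1) It proceeds as above up to the first occurrence of $\langle w\rangle$, verifies that $x=w$ there, and stops.

(E2) It emits $y\,r\,y'\,r$, where $y$ and $y'$ are admissible, and stops.

To prove (i), let $u=v$. If $\langle w\rangle$ occurs in $\xi$, use (E1). Otherwise every factor of $\xi$ is admissible. Two of the consecutive blocks of length $28bn$ in $\xi$ are equal. Take this block for $r$ and use (E2).

For the estimates, note that the words not containing a given word of length $\ell$ have weight at most
$$\ell\sum_{j\ge0}(1-2^{-\ell})^j=\ell\,2^\ell\le4^\ell .$$

The words of type (E1), for a given $n$, form a prefix-free set and so have weight at most $1$. Summing over all $r$, the words of type (E2) have weight at most
$$4^{2|\langle w\rangle|}\,2^{-|r|}=2^{8bn+20-28bn}\le1 .$$
This gives (ii).

For a false window, a word of type (E1) is $y\langle w\rangle$, where $y$ avoids $\langle u\rangle$. In a word of type (E2), both $y$ and $y'$ avoid $\langle u\rangle$. There are at most $2^{an}$ possible words $u$. The total weight is therefore at most
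$$2^{an}\left(2^{2an-2bn}+2^{4an-28bn}\right)\le2^{1+5an-2bn}\le2^{-8n}.$$
This gives (iii). ∎

*Proof of Theorem 1*(a). Let $R$ consist of the pairs $(e,0^i1\sigma)$ with $\sigma\in Y_{i+1}$. The source finds a window at the beginning of its tape and checks that $c'$ contains a $1$. It emits $c'$, runs the routine, and enters a final state. Put
$$Y'=\{[i,p]:0^i1p\in W(\mathfrak A)\}.$$

By (i), the true windows contribute exactly $[Y_{i+1}]$ to $[Y'_i]$. Let $E_i$ be the set of words contributed to $Y_i'$ by false windows. A window of length $n$ that contributes has $n>i$ and $|\sigma|<n$. The set of all words shorter than $n$ has weight $n$, so (iii) gives
$$\|E_i\|\le\sum_{n>i}n\,2^{-8n}\le2^{-i-1}.$$
Thus $[Y'_i]=[Y_{i+1}]\cup[E_i]$ has measure at most $2^{-i}$, and $\mathfrak N_Y\subseteq\mathfrak N_{Y'}$.

There are finitely many windows of each length, and each contributes an effectively given regular language. Together with the tail estimate above, this shows that $\mu([E_i])$ is computable from $i$. A union of two effectively open sets of computable measure has computable measure. Hence $Y'$ is totally recursive if $Y$ is. ∎

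*Proof of Theorem 1*(b). Take $R=\{(e,\sigma):\sigma\in A\}$. Let the source emit $c'$, run the routine and enter a final state, and put $W=W(\mathfrak A)$. By (i), every prefix of $\xi$ in $A$ extends to a prefix of $\xi$ in $W$. Hence $\lim A\subseteq\lim W$.

The words arising from false windows form a set $E$ of weight at most $\sum_n n2^{-8n}<\infty$. For each $\sigma\in A$, the words arising from its unique true window form a set $W_\sigma$ of finite weight, by (ii). A sequence outside $\lim A$ has only finitely many prefixes $\sigma\in A$. Therefore
$$\lim W\setminus\lim A\ \subseteq\ \lim E\ \cup\bigcup_{\sigma\in A}\lim W_\sigma ,$$
and this is a null set. ∎

For (c) the routine must be used infinitely often. The source cannot record the letters that it emits during the routine. We therefore use a condition on all tails of a sequence, as in Kučera's lemma [Ku]. By a tail of $\xi$ we mean any suffix, including $\xi$ itself.

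**Lemma 5.** *Let $(T_\sigma)_{\sigma\in X^*}$ be a recursive family of nonempty subtrees of $N^*$, and let $U$ be the set of those $\sigma$ for which $T_\sigma$ has an infinite path. One can effectively construct a source $\mathfrak A$ such that*

(a) *$M(\mathfrak A)$ contains every sequence all of whose tails lie in $[U]$;*

(b) *$M(\mathfrak A)$ is null if $\|U\|\le1/8$.*

*Proof.* Let $\Delta=\{0,1,\bar0,\bar1\}$. A *record* is a word
$$\sigma_1\beta_1\cdots\sigma_k\beta_k\qquad(k\ge0,\ \sigma_j\in X^*,\ \beta_j\in\{\bar0,\bar1\}).$$
The barred letters code integers: $x_i$ is the number of letters $\bar0$ between the $(i-1)$th and the $i$th letter $\bar1$.

Fix a recursive sequence $j(1),j(2),\dots$ with $j(i)\le i$ in which every positive integer occurs infinitely often. The record is *consistent* if, for each $j\le k$, the sequence of those $x_i$ coded in it for which $j(i)=j$ belongs to $T_{\sigma_j}$. Let $R$ consist of all pairs of records $(c,c\sigma\beta)$ such that $\beta=\bar0$ or $c\sigma\beta$ is consistent.

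The source expects a tape
$$\S\,c_0\,\S\,h_1\,\S\,c_1\,\S\,h_2\,\S\,c_2\,\S\cdots,$$
where the $c_k$ are records, nonempty for $k\ge1$. The $k$th window is $\S c_{k-1}\S h_k\S c_k\S$. Every cell carries two sets of free bits, one for the odd windows and one for the even windows.

In round $k$ the source checks the form of the $k$th window, emits the last block $\sigma$ of $c_k$, and runs the routine. It then passes through a final state if $c_k$ ends in $\bar1$. There are no other final states. We call a round true or false according to its window.

To prove (a), fix an infinite path of $T_\sigma$ for each $\sigma\in U$. We build the tape and the run together, starting with $c_0=e$. In round $k$, choose $\sigma_k\in U$ to be a prefix of the part of $\xi$ not yet emitted. Choose the barred letters so that $x_i$ is the next entry of the fixed path of $T_{\sigma_{j(i)}}$. This is possible because the coding of $x_i$ begins in a round $k\ge i\ge j(i)$, when $\sigma_{j(i)}$ is already known. Use the true window in each round, and choose its free bits by (i). The run emits $\xi$, and $\bar1$ occurs infinitely often.

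To prove (b), we distinguish two kinds of accepting runs.

*Runs with finitely many false rounds.* Let $p$ be the word emitted up to the end of the last false round, and let $c$ be the record reached there. If there is no false round, take $p=e$ and $c=c_0$. The later records are $c\sigma_1\beta_1$, $c\sigma_1\beta_1\sigma_2\beta_2,\dots$. Infinitely many of them end in $\bar1$ and are therefore consistent. Thus every $T_{\sigma_j}$ has an infinite path, that is, $\sigma_j\in U$.

Given the current record, the choice of $\sigma\in U$ and of $\beta$ determines the next true window. By (ii) and induction, the words emitted by $k$ such rounds starting from $c$ have weight at most
$$(\|U\|\cdot2\cdot2)^k\le2^{-k}.$$
So these runs emit a null set for each of the countably many pairs $(p,c)$.

*Runs with infinitely many false rounds.* Cut the run after every false round. Each piece consists of some true rounds, possibly none, leading from a record $c$ to a record $c'$, followed by a false round. Let $P$ be the set of all words that such pieces can emit.

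Suppose that the false window has length $n$. Then $|c'|<n$, and $c$ is a prefix of $c'$, so there are at most $n4^n$ pairs $(c,c')$. Each pair determines the fewer than $n$ true windows in between, and by (ii) their output has weight at most $2^n$. By (iii), the output of the false round has weight at most $n2^{-8n}$. Hence
$$\|P\|\le\sum_{n\ge1}n^2\,8^n\,2^{-8n}\le\sum_{n\ge1}2^{-3n}<1 .$$
These runs emit only sequences in the null set $P^\omega$. ∎

*Proof of Theorem 1*(c). The set of all tails of members of a null $\Sigma^1_1$ set is again null and $\Sigma^1_1$. By (∗) it is contained in $[U]$ for a hyperarithmetical $U$ with $\|U\|\le1/8$. By Kleene's normal form, $U$ has the form required in Lemma 5. ∎

We turn to (II). Fix an effective numbering $\mathfrak A_0,\mathfrak A_1,\dots$ of the sources. A map $F:X^*\to N$ *recognizes* $\xi$ if its values on the prefixes of $\xi$ converge to a number $s$ such that $M(\mathfrak A_s)$ is null and contains $\xi$. Lindner asks only that $\xi$ lie in the closure of the hypothesis. This would say nothing here, since our null sets can be dense.

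**Theorem 6.** (a) *A constant map recognizes all sequences that are not Martin-Löf random, and in particular all recursive sequences.*

(b) *No map $F$, recursive or not, recognizes every sequence that lies in some null set $M(\mathfrak A)$.*

(c) *The set $\{s:\mu(M(\mathfrak A_s))=0\}$ is $\Pi^1_1$-complete.*

*Proof.* Part (a) follows from Theorem 1(c).

For (b), suppose that $F$ recognizes all these sequences. They form a comeager set, since they include the dense $G_\delta$ set of sequences that are not Martin-Löf random. This comeager set is covered by the countably many closed sets
$$\{\xi: F(p)=s\text{ for all prefixes }p\text{ of }\xi\text{ with }|p|\ge n\}.$$
By Baire's theorem one of them contains a cylinder $[q]$. By Corollary 2(c), the corresponding set $M(\mathfrak A_s)$ is null and contains every sequence in $[q]$ that is not hyperarithmetically random.

By (∗), $M(\mathfrak A_s)\subseteq[U]$ for a hyperarithmetical $U$ with $\|U\|<2^{-|q|}$. The leftmost sequence of $[q]\setminus[U]$ is hyperarithmetical, and so is not hyperarithmetically random. This is a contradiction.

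For (c), the set is $\Pi^1_1$ by (∗). Given a nonempty recursive tree $T$, apply Lemma 5 with $T_0=T_1=T$ and with the one-node tree for all other words $\sigma$. If $T$ has an infinite path, then $M(\mathfrak A)=X^\omega$. Otherwise $M(\mathfrak A)$ is null. Well-foundedness of recursive trees is $\Pi^1_1$-complete. ∎

We now replace the two-way tape by a pushdown store. The following consequence of Lévy's zero-one law will be used twice.

**Lemma 7.** *If $P\subseteq X^*$ and $G\subseteq X^\omega$ is measurable with $\mu(G)>0$, then almost every sequence in $\lim P$ lies in $P\cdot G$.*

*Proof.* For $p\in P$ one has $\mu(P\cdot G\mid p)\ge\mu(G)$. For almost every sequence outside $P\cdot G$, these conditional measures tend to $0$ along its prefixes. ∎

The next statement shows that the analogue of Theorem 1(c) fails for pushdown automata. Comparisons of $V^\omega$ with $\lim V^*$ of this kind go back to Staiger; see [St1].

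**Theorem 8.** *Every context-free null set is contained in a countable union of null sets $\lim W$ with context-free $W$. In particular it contains no weakly 2-random sequence.*

*Proof.* Since $uV^\omega\subseteq\lim(uV^*)$, it suffices to show that $G=\lim V^*$ is null whenever $V^\omega$ is. We may assume $e\notin V$.

Suppose that $\mu(G)>0$. By Lemma 7 the set $\mathfrak N=G\setminus V^+G$ is null, and hence so is $X^*\mathfrak N$. Every $\xi\in G\setminus X^*\mathfrak N$ can be written as $v\xi'$ with $v\in V^+$ and $\xi'\in G\setminus X^*\mathfrak N$. Repeating this step gives $\xi\in V^\omega$. Thus $\mu(V^\omega)\ge\mu(G)>0$. ∎

The analogues of Theorem 1(a) and (b) fail as well, and by a wide margin. Let $K$ denote Kolmogorov complexity. A sequence has *constructive dimension* $0$ if the lower limit of $K(p)/|p|$ along its prefixes is $0$ [May]. Such a sequence is not Martin-Löf random.

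**Theorem 9.** *There is a sequence of constructive dimension $0$ that lies in no $\mathfrak N_Y$ with a context-free test $Y$, in no null set $\lim W$ with context-free $W$, and in no context-free null set.*

The reason is that a pushdown store which is later emptied can usually carry only $o(n)$ symbols out of a block of length $n$. We use this in the following form.

**Lemma 10.** *Let $W$ be context-free, let $\mu([W]\mid p_0)<1$, and let $\varepsilon>0$. Then $p_0$ has a proper extension $q$ with $\mu([W]\mid q)<1$ and $K(q)\le\varepsilon|q|$.*

*Proof.* The case $W=\emptyset$ is trivial, and the hypothesis excludes $e\in W$. Take a grammar for $W$ with variable set $\mathcal V$ and start variable $S$, in which every variable generates some word. We choose it in Greibach form, with rules $A\to x\gamma$, where $x\in X$, $\gamma\in\mathcal V^*$ and $|\gamma|\le2$.

For $x\in X^*$ write $A\Rightarrow_x\gamma$ if a leftmost derivation leads from $A$ to $x\gamma$. We regard $\gamma$ as a stack with its top on the left. Let $L(\gamma)$ be the language generated by $\gamma$.

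Call $A$ *tight* if $\lim L(A)$ is null, and *loose* otherwise. Choose $\theta\in(0,1]$ with $\mu(\lim L(A))\ge\theta$ for all loose $A$. By Lévy's law, $p_0$ has an extension $p$ with
$$\mu([W]\mid p)<\theta/16 .$$

Let $B$ be the set of words $x\in X^n$ that have a prefix $x'$ with $S\Rightarrow_{px'}A\gamma$ for some loose $A$. For such an $x'$, Lemma 7 with $P=L(A)$ and $G=[L(\gamma)]$ gives $\mu([W]\mid px')\ge\theta$. Summing over the minimal such $x'$, we obtain $\mu([B])<1/16$.

Choose a rational $\lambda>0$ with $(|\mathcal V|+1)^{2\lambda}\le2^{\varepsilon/2}$, and put $m=\lfloor\lambda n\rfloor$. We take $n$ so large that $m\ge|p|+1$. Let $C$ be the set of stacks of height at most $2m$, so that $|C|\le2^{\varepsilon n/2}$. To a continuation $\zeta\in X^\omega$ we assign its *summary*
$$s(\zeta)=\{\gamma\in C:\zeta\in[L(\gamma)]\}.$$
For $s\subseteq C$, let $E(s)$ be the set of words $x\in X^n$ that satisfy at least one of the following conditions.

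1. $x\in B$, or $px$ has a prefix in $W$.
2. $S\Rightarrow_{px}\gamma$ for some $\gamma\in s$.
3. At least $m$ nonempty suffixes $x''$ of $x$ satisfy $A\Rightarrow_{x''}\gamma$ for some tight $A$ and some $\gamma\in s$.

We first show that
$$px\zeta\in[W]\quad\text{implies}\quad x\in E(s(\zeta)).\tag{2}$$
Suppose that condition 1 fails. Take a leftmost derivation of a prefix of $px\zeta$ in $W$; this prefix is longer than $px$. Let $\gamma_i$ be the stack after $p$ and the first $i$ letters of $x$. Then
$$|\gamma_0|\le m,\qquad|\gamma_{i+1}|\le|\gamma_i|+1,\qquad\zeta\in[L(\gamma_n)].$$
If $|\gamma_n|\le2m$, condition 2 holds.

Otherwise, for each $\ell$ with $|\gamma_n|-m\le\ell<|\gamma_n|$, let $i$ be the last index with $|\gamma_i|\le\ell$. Then $i<n$ and $|\gamma_i|=\ell$. The top variable $A$ of $\gamma_i$ is tight, because $x\notin B$. The stack stays higher than $\ell$ from step $i+1$ to step $n$. Hence $A\Rightarrow_{x''}\gamma$, where $x''$ is the rest of $x$ and $\gamma$ consists of the top $|\gamma_n|-\ell+1\le2m$ symbols of $\gamma_n$. Since $\zeta\in[L(\gamma_n)]\subseteq[L(\gamma)]$, we have $\gamma\in s(\zeta)$. The $m$ values of $\ell$ give different suffixes, so condition 3 holds. This proves (2).

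Next let $x$ and $\zeta$ be independent and uniformly distributed, and take $s=s(\zeta)$. Conditions 1 and 2 imply that $x\in B$ or $px\zeta\in[W]$. Together they have probability at most $1/8$.

The suffix $x''$ of length $k$ can count in condition 3 only if $x''\zeta$ has a prefix of length at least $k$ in $L(A)$ for some tight $A$. The probability of this event depends only on $k$, and it tends to $0$ by the definition of tightness. The expected number of suffixes that count is therefore $o(n)$. By Markov's inequality, condition 3 has probability $o(1)$. For large $n$ we conclude that
$$\int\mu([E(s(\zeta))])\,d\mu(\zeta)\le1/4.\tag{3}$$

Finally we replace $X^n$ by a small sample, in the usual way. Draw a list of $8|C|$ independent uniform words from $X^n$. For fixed $s$, Hoeffding's inequality bounds by $\exp(-|C|)$ the probability that the fraction of the list lying in $E(s)$ exceeds $\mu([E(s)])+1/4$. There are $2^{|C|}$ sets $s$. Hence some list has this excess for no $s$.

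The first such list can be computed from $n$, given the grammar, the set of its tight variables, $p$ and $\lambda$. None of these depends on $n$. By (2) and (3), the average of $\mu([W]\mid px)$ over the list is at most $1/2$. Choose a member $x$ for which this value is at most $1/2$, and put $q=px$. This word is determined by $n$ and by the place of $x$ in the list. Therefore
$$K(q)\le\varepsilon n/2+O(\log n)\le\varepsilon|q|$$
for large $n$. ∎

*Proof of Theorem 9.* By Theorem 8 it suffices to avoid the sets of the first two kinds. List them as $\mathfrak N_1,\mathfrak N_2,\dots$. Each is contained in sets $[W]$ of arbitrarily small measure with context-free $W$. For a test one takes a high level, and for $\lim W$ one takes the long words of $W$.

Start with $p_0=e$ and $W_0=\emptyset$, and suppose that $\mu([W_{j-1}]\mid p_{j-1})<1$. Add to $W_{j-1}$ a context-free cover of $\mathfrak N_j$ so small that the inequality persists, and call the result $W_j$. By Lemma 10, extend $p_{j-1}$ to a word $p_j$ with
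$$\mu([W_j]\mid p_j)<1,\qquad K(p_j)\le|p_j|/j.$$
The limit of the words $p_j$ has constructive dimension $0$. It has no prefix in any $W_j$, since otherwise $\mu([W_k]\mid p_k)=1$ for large $k$. ∎

It remains to prove (IV). The measure of a regular set is rational; compare Lemma 9 of [Li]. Kemp [Ke] found a context-free language of transcendental density. For closed context-free sets we can determine all possible values. A real number is *upper semicomputable* if it is the limit of a nonincreasing recursive sequence of rationals.

**Theorem 11.** *A number $\alpha\in[0,1]$ is the measure of a closed context-free set if and only if it is upper semicomputable.*

*Proof.* The prefixes of the members of a context-free set form a context-free, hence recursive, language. If the set is closed, the fraction of words of length $n$ in this language decreases to its measure. This proves necessity.

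Conversely, let $\alpha$ be upper semicomputable. Write
$$\rho=1-\alpha=\sum_j4^{-m_j},$$
where $j\mapsto m_j\ge1$ is partial recursive and the sum runs over its domain. Such a representation is obtained by splitting the increments of a dyadic approximation to $\rho$ into powers of $1/4$.

Read pairs of bits as letters $\mathtt a,\mathtt b,*,\#$. A *block* is a word in $\mathcal B=\{\mathtt a,\mathtt b,*\}^*\#$. Almost every sequence is a concatenation of blocks. These blocks are independent, and a given block with $\ell$ letters has probability $4^{-\ell}$. A block *serves* the size $d\ge1$ if it begins with $d$ stars. This happens with probability $4^{-d}$.

Fix a deterministic Turing machine that computes $j\mapsto m_j$ in unary. Let $h_j\in\{\mathtt a,\mathtt b\}^+$ be its halting computation on $j$, written in a code of fixed length. The block
$$h_j\,{*}^{m_j-1}\#$$
is called a *demand* of size $|h_j|$. If $P_d$ is the total probability of the demands of size $d$, then
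$$\sum_d4^dP_d=\sum_j4^{-m_j}=\rho.\tag{4}$$
The set $I$ of blocks that are not demands is context-free, by the usual argument for invalid computations [Ha]. A pushdown automaton guesses and checks a wrong format, a wrong step, or a wrong number of stars.

Let $L$ consist of the finite sequences of blocks in which the demands can be matched, without crossings, to distinct earlier blocks that serve their sizes. This language is context-free. It is generated by
$$S\to e\mid SI\mid SQJ,\qquad Q\to *\,Q\,x\mid *\,\mathcal B\,S\,x\quad(x\in\{\mathtt a,\mathtt b\}),$$
where $J$ stands for the regular language $\{*\}^*\#$. The grammar also permits matching some blocks that are not demands. Such matches can be dropped.

Let $M$ be the set of sequences all of whose prefixes are prefixes of words of $L$, coded in bits. It is closed and context-free [BN]. The language $L$ is closed under deleting the last block. Thus the probability $q_t$ that the first $t$ blocks form a word of $L$ decreases to $\mu(M)$.

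To decide membership in $L$, read the blocks from right to left and keep the pending demands on a stack. Push each demand, and remove the top demand whenever the current block serves its size. By induction, this stack is always a subsequence of the stack of pending demands in any noncrossing matching. Hence the word lies in $L$ exactly when the stack ends up empty. Reversing $t$ independent blocks does not change their distribution. So $q_t$ is the probability that the stack is empty after $t$ steps of this procedure on independent blocks.

We now compute the idle probability of this queue; the resulting formula is classical in queueing theory (cf. [Ta]). Let $\tau_d(k)$ be the probability that a demand of size $d$ is on top $k$ steps after it was pushed. This does not depend on what lies below it. Classifying a nonempty stack by its top demand gives
$$1-q_t=\sum_dP_d\sum_{k<t}\tau_d(k).$$
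The demand is removed in its $(k+1)$th step with probability $4^{-d}\tau_d(k)$. If $f_d$ is the probability that it is ever removed, then $\sum_k\tau_d(k)=4^df_d$. Letting $t\to\infty$, we get
$$1-\mu(M)=\sum_d4^dP_d\,f_d.\tag{5}$$

Suppose that $f_d<1$ for some $d$ with $P_d>0$. Whenever the stack is empty, it then has probability at least $P_d(1-f_d)$ of never being empty again. Hence $\sum_tq_t<\infty$ and $\mu(M)=0$. But then (4) and (5) give $1<\rho$, which is impossible. So $f_d=1$ whenever $P_d>0$, and $\mu(M)=1-\rho=\alpha$. ∎

In particular, if $\Omega$ is Chaitin's halting probability, there is a context-free language in which the fraction of words of length $n$ tends to $1-\Omega$.

Theorems 8 and 9 do not locate the context-free laws completely. We have not been able to decide whether a context-free null set can contain a Martin-Löf random sequence, or whether every recursive sequence lies in some context-free null set. For two-way regular laws, Theorem 1 answers both questions affirmatively.
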